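# A Trade-off between Heterogeneity and Subset Search in Test-Based Causal Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjusted effect of Sun, Zheng and Weinstein measures how much of a health disparity disappears when a mediator is equalized across groups. To find an admissible set for it, they use local tests when context variables permit. Otherwise they search about $p^k$ subsets of the $p$ covariates, $k$ of which are ancestors of the mediator.

We ask how much heterogeneity is needed to avoid this search. We study procedures that use exact independence and invariance tests. They must succeed on all faithful models, latent variables allowed, in which these ancestors are admissible. Let $N$ be the number of exposure groups plus the number of context variables. The following bounds hold whichever mechanisms these change, even if the changes are known.

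- If $p/k\to\infty$ and $N=o(k\log(p/k)/\log\log(p/k))$, then $(p/k)^{(1-o(1))k}$ tests are needed.
- If $N\le p/4$, the number of tests is at least exponential in $\min\{k,\,k^2/(N\log^2N)\}$.
- Rules that condition on at most $k-2$ covariates at a time need $N\log^3N=\Omega(\min\{p,k^2\log p\})$.

For $k\le p/2$, known and suitably placed changes match these requirements on $N$ up to logarithmic factors.

## 1 Introduction

A policy against a health disparity usually acts on a mediator, such as income or insurance. Its benefit can be measured by giving the disadvantaged group the mediator distribution of the advantaged group. Sun et al. (2023) call the resulting change in mean outcome the *adjusted effect*. They propose to learn the covariate set needed to estimate it from the heterogeneity in the data.

Their procedure has two branches. If context variables such as age or sex satisfy their MAG-Equi condition, covariates are classified from graphs on at most four variables. If not, the procedure compares exposure groups and searches over subsets, with an exponent equal to the number of confounders. This raises a quantitative question: *how many groups and context variables does any test-based procedure need before it can avoid the search?*

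**Our Contributions.** We answer this question up to logarithmic factors, for exact tests and in the worst case over faithful models with latent variables. We assume that at most $k$ of the $p$ covariates are ancestors of the mediator, and that they form an admissible set.

We first reduce the problem to a combinatorial quantity, the *ambiguity* of the pattern of mechanism changes. It always gives a lower bound on the number of conditioning sets. It is also an upper bound when the pattern is known and some comparison changes the mediator alone. We then bound the ambiguity in terms of $N$, the number of groups plus context variables. For $2\le k\le p/2$ the results are as follows.

| Goal | Necessary for every pattern | Sufficient for a suitable known pattern |
|---|---|---|
| At most $(p/k)^{(1-\varepsilon)k}$ conditioning sets ($\varepsilon$ fixed, $p/k\to\infty$) | $N=\Omega\big(\frac{k\log(p/k)}{\log\log(p/k)}\big)$ | $N=O(k\log\frac pk)$ |
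| At most $2^\ell$ conditioning sets ($1\le\ell<k/2-3$) | $N\log^2N=\Omega(\min\{p,\frac{k^2}{\ell}\})$ | $N=O(\min\{p,\frac{k^2}{\ell}\log\frac pk\})$ |
| At most $k-2$ covariates in each conditioning set | $N\log^3N=\Omega(\min\{p,k^2\log p\})$ | $N=O(\min\{p,k^2\log p\})$ |

Thus one well-placed context variable makes an admissible set identifiable. When $k/\log p\to\infty$, finding one with polynomially many tests takes about $\min\{p,k^2\}$ groups and context variables.

The main difficulty lies with the groups. Since $g$ groups allow $\binom g2$ comparisons, one might expect about $k$ groups to replace $k^2$ context variables. We rule this out with an extremal lemma: in any table with $N$ rows, after fewer than $2N$ columns are set aside, any $\ell$ of the remaining columns are determined by $O(\sqrt{N\ell}\log N)$ of those set aside.

**Organization.** Sec. 2 discusses earlier work and Sec. 3 states the tools we cite. Sec. 4 defines the ambiguity and the hard models. Sec. 5 gives the lower bounds, Sec. 6 the matching constructions, and Sec. 7 the limitations. Full proofs are in Appendix A.

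## 2 Related Work

The adjusted effect is closely related to the disparity reduction of Jackson and VanderWeele (2018). Entner et al. (2013) and Shah et al. (2022) certify adjustment sets by independence tests, and Peters et al. (2016) test sets for invariance. All three search over subsets. Context variables and comparisons between environments are developed by Mooij et al. (2020), Huang et al. (2020) and Jaber et al. (2020).

The closest complexity results concern the two extremes of heterogeneity. With one environment, Zhang et al. (2024) and Franquesa Monés et al. (2026) prove exponential lower bounds on independence tests. We borrow their device of hiding a separation behind an unexamined conditioning set. With two environments, Gu et al. (2025) show that finding an invariant set is NP-hard. At the other extreme, Hou et al. (2026) show that one intervention per variable allows quadratically many tests, even with latent variables. Addanki et al. (2020) also design interventions under latent variables, but economize on interventions rather than tests.

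For context variables alone, our reduction leads to non-adaptive group testing. Quadratic bounds are classical there (Kautz and Singleton, 1964; D'yachkov and Rykov, 1982), and our main upper bound uses the selectors of De Bonis et al. (2005). However, treating each pair of groups as a separate pool only bounds $g^2$ from below.

**In contrast**, we cover the range between the two extremes, and our bounds apply to $g$ itself. To our knowledge, both the trade-off and this extension of group-testing bounds from unions of sets to common refinements of partitions are new.

## 3 Preliminary

**Structural Causal Model.** We use acyclic models with independent exogenous variables. For a set $\mathbf X$, the ancestor set $\mathrm{An}(\mathbf X)$ includes $\mathbf X$. A set satisfies the *back-door criterion* for $(M,Y)$ if it contains no descendant of $M$ and blocks every path from $M$ to $Y$ that starts with an arrow into $M$ (Pearl, 2009).

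**Moralization** (Lauritzen et al., 1990). Take the subgraph on $\mathrm{An}(\mathbf X_1\cup\mathbf X_2\cup\mathbf Z)$, join every two vertices with a common child, and drop directions. Then $\mathbf Z$ d-separates $\mathbf X_1$ from $\mathbf X_2$ if and only if it separates them in this *moral graph*.

**Faithful Distributions** (Meek, 1995). For every directed acyclic graph, there is a distribution of binary variables that factorizes along it and whose conditional independences are exactly its d-separations.

**Perturbed Identity Matrices** (Alon, 2009). There is an absolute constant $c_0>0$ with the following property. Let $1/(2\sqrt p)\le\eta<1/4$. A real $p\times p$ matrix with diagonal entries at least $1/2$ and other entries at most $\eta$ in absolute value has rank at least $c_0\ln p/(\eta^2\ln(1/\eta))$.

## 4 Design and Ambiguity

**Problem Setup.** We observe an exposure $R\in\{0,\dots,g-1\}$, context variables $\mathbf C=\{C_1,\dots,C_K\}$, covariates $\mathbf O=\{O_1,\dots,O_p\}$, a mediator $M$ and an outcome $Y$. Here $g\ge2$, $K\ge0$, and every group has positive probability. Put $N=g+K$.

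We call $R$ and the $C_j$ the *roots*. They have no parents, and their children lie in $\mathbf W=\mathbf O\cup\{M,Y\}$. Further variables may be latent.

A set $\mathbf B\subseteq\mathbf O$ is *admissible* if $\mathbf B\cup\mathbf C\cup\{R\}$ satisfies the back-door criterion. In discrete notation, the adjusted effect between groups $0$ and $1$ is
$$\delta_M=\sum_mP(m\mid R=1)\,\mathbb E[Y\mid do(m),R=0]-\mathbb E[Y\mid R=0].$$
Let $\delta_M(\mathbf B)$ be the value obtained by replacing the interventional mean with
$$\sum_{\mathbf b,\mathbf c}P(\mathbf b,\mathbf c\mid R=0)\,\mathbb E[Y\mid m,\mathbf b,\mathbf c,R=0].$$
Under positivity, $\delta_M(\mathbf B)=\delta_M$ whenever $\mathbf B$ is admissible.

**Definition 4.1 (Design).** A design $\mathcal D$ specifies the children of each $C_j$ and, for each $V\in\mathbf W$, a label $d_V(r)$ for every group $r$. A model has design $\mathcal D$ if the context variables have these children and the equation of each $V$ involves $R$ only through $d_V(R)$.

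The design records which mechanisms differ across the population. Our lower bounds hold for every design, however favorable.

**Definition 4.2 (Ambiguity).** A *contrast* is a context variable or a pair of groups. The *targets* of $C_j$ are its children. The targets of $\{r,r'\}$ are the variables $V$ with $d_V(r)\ne d_V(r')$. A contrast is *pure* if its set of targets is $\{M\}$.

The *signature* of $\mathbf S\subseteq\mathbf O$ is the set of contrasts with a target in $\mathbf S\cup\{M\}$. The *ambiguity* $F_k(\mathcal D)$ is the largest number of sets of size at most $k$ that share a signature.

All our lower bounds use the following models.

**Example 4.1.** Fix a design and a set $\mathbf S\subseteq\mathbf O$. The graph $G^{\mathbf S}$ has two latent variables $L_1,L_2$, the edges out of the roots given by the design, and the edges
$$M\to Y,\qquad L_1\to V\ \ (V\in\mathbf O\cup\{M\}),\qquad L_2\to Y,$$
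$$M\leftarrow O\to Y\ \ (O\in\mathbf S),\qquad L_2\to O\ \ (O\in\mathbf O\setminus\mathbf S).$$
For instance, $M$ may be insurance, $L_1$ family background and $L_2$ unrecorded frailty.

The set $\mathbf S$ is admissible. It contains no descendant of $M$. A back-door path enters $Y$ either from $\mathbf S\cup\mathbf C\cup\{R\}$, where it is blocked, or from $L_2$, just after a childless collider outside $\mathbf S$.

No other set is admissible. Omitting $O\in\mathbf S$ opens $M\leftarrow O\to Y$. Including $O\notin\mathbf S$ opens $M\leftarrow L_1\to O\leftarrow L_2\to Y$.

In the notation of Sun et al. (2023), the non-context covariates in $\underline{\mathbf B}_M$ are exactly $\mathbf S$, and the others have the type $M\leftrightarrow O\leftrightarrow Y$. With context variables adjusted for by default, their search therefore has order $p^{|\mathbf S|}$.

## 5 The Cost of Identifiability

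For a nonempty set $E$ of groups, let $G_E$ be the causal graph in which $R\to V$ exactly when $d_V$ is not constant on $E$.

**Assumption 5.1 (Faithfulness).** For every nonempty $E$, the conditional independences among observed variables given $R\in E$ are exactly the d-separations among them in $G_E$.

**Assumption 5.2 (Few and Admissible Ancestors).** The edge $M\to Y$ is present. The set $\mathbf A_M=\mathrm{An}(M)\cap\mathbf O$ is admissible and has at most $k$ elements.

*Remark.* We allow latent variables as long as observed covariates block the back-door paths. This follows Sun et al. (2023), who present their no-confounding assumption as weaker than strong ignorability. Latent variables are essential to our bounds. Without them the non-descendants of $M$ are admissible, and a pure contrast reveals them by marginal tests.

**Definition 5.1 (Tests and Cost).** A *test* names a nonempty set $E$ of groups and disjoint sets $\mathbf X_1,\mathbf X_2,\mathbf Z$ of observed variables. It returns whether $\mathbf X_1\perp\mathbf X_2\mid\mathbf Z$ holds given $R\in E$.

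A *procedure* knows $\mathcal D$, $k$ and the law of $R$. It makes tests, possibly adaptively and at random, and outputs a set. Its *cost* is the worst-case number of distinct sets $\mathbf Z\cap\mathbf O$ it uses. It is *correct* if its output is admissible with probability at least $2/3$ in every model with design $\mathcal D$ that satisfies Assumptions 5.1 and 5.2.

The cost is at most the number of tests. The definition covers exact versions of both branches of Sun et al. (2023). Their ancestral graphs are learned from independence tests. Their second branch asks whether two group-specific conditional distributions, viewed as functions of $R$, are independent. The answer depends only on the law of $R$ and on which groups share each conditional distribution. For positive distributions, tests with $|E|=2$ supply it at cost at most two.

**Proposition 5.1.** For every design, the graphs $G^{\mathbf S}$ carry positive models with a common law of $R$ and all other variables binary, such that:

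1. Assumption 5.1 holds;
2. $\delta_M(\mathbf B)\ne\delta_M$ for every $\mathbf B\ne\mathbf S$;
3. the distribution-level faithfulness condition of Sun et al. (2023, Assumption 5.3) holds, with independence understood as above.

In these models, a wrong set thus gives a wrong adjusted effect.

**Theorem 5.1.** Every correct procedure has cost at least $\frac23F_k(\mathcal D)-1$. If $\mathcal D$ has a pure contrast, some deterministic correct procedure has cost at most $F_k(\mathcal D)$.

*Proof-sketch.* In $G^{\mathbf S}$, the answer to a test with $\mathbf Z\cap\mathbf O\ne\mathbf S$ depends on $\mathbf S$ only through its signature. Sets with a common signature must therefore be tried one at a time. Conversely, marginal tests reveal the signature, and a pure contrast checks each candidate. ∎

To bound the ambiguity, we write the design as a table with $N$ rows and one column per covariate. In the row of group $r$, column $O$ contains $d_O(r)$. In the row of $C_j$, it contains a new symbol if $C_j\to O$, and $d_O(0)$ otherwise.

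A column *separates* two rows if its entries in them differ. A set $\mathbf S$ of columns partitions the rows into blocks that agree on $\mathbf S$. It *determines* a column that is constant on each block. The covariate targets of any contrast are the columns that separate one particular pair of rows. Hence

$$\text{sets that induce the same partition have the same signature.}\tag{1}$$

The next three lemmas hold for every table with $N\ge2$ rows and $p$ columns, over any alphabet. The first applies when there are few rows.

**Lemma 5.1.** Let $1\le k\le p$, $0<\varepsilon<1$ and $w=\lceil2N/(\varepsilon k)\rceil$. Some partition is induced by at least $\big[(p/k)^{1-\varepsilon}(2w)^{-2w}\big]^k$ sets of at most $k$ columns.

The second is the source of the quadratic trade-off.

**Lemma 5.2.** Let $p\ge2N$. There is a set of fewer than $2N$ columns, the *core*, such that any $\ell\ge1$ columns outside it are all determined by one set of at most $\sqrt{32N\ell}\,\ln N$ core columns.

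*Proof-sketch.* We choose the core to maximize a determinant. Every binary function of an outside column is then a linear combination of binary functions of core columns, with coefficient norm at most one. The coefficients for $\ell$ columns give a fractional cover, of weight $O(\sqrt{N\ell})$, of the row pairs they separate. Random rounding gives the result. ∎

The third recovers a factor $\log p$ when no search is allowed.

**Lemma 5.3.** Let $2\le k\le p$. If no column is determined by $k-1$ others, then $N\ln^3N\ge c_1\min\{p,k^2\ln p\}$, where $c_1>0$ is an absolute constant.

**Theorem 5.2 (Main Theorem).** Let $2\le k\le p$. Consider any design with $N=g+K$ and any correct procedure of cost $T$.

**(a)** For $0<\varepsilon<1$ and $w=\lceil2N/(\varepsilon k)\rceil$,
$$T+1\ge\tfrac23\big[(p/k)^{1-\varepsilon}(2w)^{-2w}\big]^k.$$
In particular, $T\ge(p/k)^{(1-o(1))k}$ if $p/k\to\infty$ and $N=o\big(k\log(p/k)/\log\log(p/k)\big)$.

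**(b)** If $N\le p/4$, then
$$\log_2(T+1)\ge\min\Big\{\frac k2,\ \frac{k^2}{128N\ln^2N}\Big\}-2.$$

**(c)** If every test has $|\mathbf Z\cap\mathbf O|\le k-2$, then $N\ln^3N\ge c_1\min\{p,k^2\ln p\}$, however large $T$ is.

*Remark.* There are at most $(ep/k)^k$ candidate sets. In the regime of (a), the exponent of the subset search of Sun et al. (2023) therefore cannot be reduced by any constant factor. Their MAG-Equi branch conditions on at most one covariate at a time. For $k\ge3$, part (c) bounds the heterogeneity needed to guarantee that any such rule succeeds.

## 6 Search Algorithm and Matching Designs

To *probe* $C_j$ against $V$ given $\mathbf Z\subseteq\mathbf W$ is to test their independence given $\mathbf Z$ and all other roots, in the whole population. To probe $\{r,r'\}$ is to do the same for $R$, with $E=\{r,r'\}$. The following algorithm attains the upper bound of Theorem 5.1.

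> **Algorithm 1.** INPUT: $k$ and a design with a pure contrast. OUTPUT: an admissible set.
>
> 1. Probe every contrast against $M$ given $\emptyset$. Let $\sigma$ be the set of contrasts that show dependence.
> 2. Probe the pure contrast against every covariate given $\emptyset$. Discard the covariates that show dependence.
> 3. List the sets of at most $k$ remaining covariates that have signature $\sigma$.
> 4. For each listed $\mathbf B$ except the last, probe the pure contrast against $Y$ given $\mathbf B\cup\{M\}$. Return $\mathbf B$ if independence holds.
> 5. Return the last listed set.

**Proposition 6.1.** Let $2\le k\le p/2$. There are designs with a pure contrast and each of the following properties.

1. For any integer $1\le\ell\le k$: $N\le11(k^2/\ell)\ln(ep/k)+4$ and $F_k\le2^{\ell-1}$.
2. $N\le p+3$ and $F_k=1$.
3. For fixed $k$ and $p\to\infty$: $K=0$, $N=O(\log p/\log\log p)$ and $F_k=1$.

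In parts 1 and 2, one may take either $g=2$ or $K=0$.

Parts 1 and 2 give the last column of the table in Sec. 1. Part 3 shows that the $\log\log$ factor in Theorem 5.2(a) cannot be removed in general.

**Computational Complexity.** Algorithm 1 makes at most $K+\binom g2+p+F_k$ tests. To display the trade-off, let $k=\lfloor p^\theta\rfloor$ and allow $N\le p^\nu$, with $\theta,\nu\in(0,1)$ fixed. Let $T^*$ be the least cost over all such designs and all correct procedures. Theorem 5.2(b), Proposition 6.1 and the bound $F_k\le(ep/k)^k$ give, as $p\to\infty$,
$$\log T^*=p^{\min\{\theta,\ 2\theta-\nu\}+o(1)}\quad\text{if }\nu<2\theta,\qquad T^*\le1\quad\text{if }\nu>2\theta.$$

## 7 Conclusion

For exact tests under Assumptions 5.1 and 5.2, we have determined up to logarithmic factors how much heterogeneity replaces subset search. Comparing all pairs of $g$ groups is, up to such factors, no more useful than having $g$ context variables.

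The lower bounds are worst-case over graphs, with the design fixed first. They do not cover methods that use parametric forms or the numerical values of test statistics. The upper bounds need a known design with a pure contrast. We leave open whether the factor $\ln N$ in Lemma 5.2 is necessary.

## Appendix A. Theoretical Analysis

### Proof of Proposition 5.1

We use one elementary fact.

$(*)$ If $a$ and $b$ are nonconstant functions on a set, then both differ on some pair of its elements.

Indeed, take $r,r'$ with $a(r)\ne a(r')$. If $b(r)=b(r')$, take $r''$ with a different value of $b$. Then $a(r'')$ differs from $a(r)$ or from $a(r')$.

Fix $\mathbf S$. The parameters are the law of $R$ and the conditional probability tables, in which $R$ enters through the labels. We show that each claim holds for almost every parameter value. By Fubini's theorem, one law of $R$ then serves all $\mathbf S$.

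*Claim 1.* Given $R\in E$, the distribution factorizes along $G_E$, so d-separation implies independence. Conversely, suppose that a path connects $\mathbf X_1$ to $\mathbf X_2$ given $\mathbf Z$ in $G_E$. Independence means that all the polynomials
$$P(\mathbf x_1,\mathbf x_2,\mathbf z,R\in E)\,P(\mathbf z,R\in E)-P(\mathbf x_1,\mathbf z,R\in E)\,P(\mathbf x_2,\mathbf z,R\in E)$$
vanish. The path uses at most two edges out of $R$, and directed paths from its colliders to $\mathbf Z$ use none. By $(*)$, it remains connecting in $G_{E'}$ for some $E'\subseteq E$ of size $\min\{2,|E|\}$.

When $R$ is supported on $E'$, the parameters range over all binary Bayesian networks on $G_{E'}$, with $R$ deleted if $|E'|=1$. By Meek's theorem, one of the polynomials is not identically zero. There are finitely many tests, so the claim follows.

*Claim 2.* The difference $\delta_M(\mathbf B)-\delta_M$ is a rational function of the parameters. It suffices to find one point where it is defined and nonzero. In both cases below, no mechanism depends on $R$, and unspecified binary variables are independent fair coins.

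- Suppose $O\in\mathbf S\setminus\mathbf B$. Let $M$ equal $O$ flipped with probability $1/4$, and let $Y=\mathbf 1\{M=O\}$. The mean under the policy is $1/2$, whereas adjustment gives $3/4$.
- Suppose $O\in\mathbf B\setminus\mathbf S$. Let $M=L_1$ and $Y=L_2$. Let $O=1$ if $L_1=L_2=1$, and let $O$ be a fair coin otherwise. The mean under the policy is $1/2$, whereas adjustment gives $\frac12\cdot\frac12+\frac12\cdot\frac58\cdot\frac23=\frac{11}{24}$.

*Claim 3.* The condition concerns an edge $V\to V'$ such that $R$ is a parent of $V$ or $V'$. It requires $P(V\mid V',\mathbf X,R=r)$ and $P(V'\mid\mathbf X,R=r)$ to be dependent as functions of the group, for certain sets $\mathbf X$ of other variables. By Claim 1, both vary with $r$.

For two given nontrivial partitions of the groups, independence is a polynomial condition on the law of $R$. It fails for the uniform law on the pair supplied by $(*)$. So for almost every law of $R$, no two nonconstant functions of $R$ are independent. ∎

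### Proof of Theorem 5.1

*Lower bound.* We use the models of Proposition 5.1. They satisfy Assumption 5.2 when $|\mathbf S|\le k$, because $\mathbf A_M=\mathbf S$.

Fix a test and put $\mathbf X=\mathbf X_1\cup\mathbf X_2\cup\mathbf Z$. Call a root *idle* if it has no child in $\mathrm{An}(\mathbf X)$ in $G^{\mathbf S}_E$. The set $\mathrm{An}(\mathbf X)\cap\mathbf W$ equals $\mathbf X\cap\mathbf W$, enlarged by $\mathbf S\cup\{M\}$ if $\mathbf X$ contains $M$ or $Y$. Moreover, $R$ has a child in $\mathbf S\cup\{M\}$ exactly when some pair from $E$ is in the signature. So idleness depends on $\mathbf S$ only through its signature.

Define the *default answer* to be "independent" exactly when $\mathbf X_1$ or $\mathbf X_2$ consists of idle roots. We claim that

$$\text{if }\mathbf Z\cap\mathbf O\ne\mathbf S,\text{ the true answer is the default answer.}\tag{2}$$

Idle roots in $\mathbf X$ are isolated in the moral graph. It remains to join every other vertex of $\mathbf X_1\cup\mathbf X_2$ to $L_1$ by a path that avoids $\mathbf Z$.

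Covariates and $M$ are adjacent to $L_1$. So is any root with such a child in $\mathrm{An}(\mathbf X)$. What remains is $Y$ and the roots pointing to $Y$, in the case $Y\in\mathbf X$. These are adjacent to $L_2$ and to every member of $\mathbf S$. Since $\mathbf Z\cap\mathbf O\ne\mathbf S$, one of two cases occurs.

- Some $O\in\mathbf S$ is outside $\mathbf Z$. Then we reach $L_1$ through $O$.
- Some covariate in $\mathbf Z$ is outside $\mathbf S$. Then its parents $L_1$ and $L_2$ are adjacent, and we reach $L_1$ through $L_2$.

This proves (2).

Now take $F_k$ sets with a common signature, and a procedure of cost $T$. Fix its random choices and run it on the default answers. Suppose that $\mathbf S$ is not among the first $T$ distinct sets $\mathbf Z\cap\mathbf O$ of this run. By (2) and the cost bound, the run on $G^{\mathbf S}$ is the same run, with the same output. Since $\mathbf S$ is the only admissible set of $G^{\mathbf S}$, the procedure succeeds for at most $T+1$ of the sets. Averaging over its random choices gives $\frac23F_k\le T+1$.

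*Upper bound.* In a probe, the roots conditioned on block every path through them, so we may delete them. Given $\emptyset$, a contrast is then dependent on $V$ exactly when it has a target in $\mathrm{An}(V)$. Thus Step 1 finds the signature of $\mathbf A_M$, and Step 2 discards exactly the descendants of $M$. The list contains $\mathbf A_M$ and has at most $F_k$ members.

A listed set $\mathbf B$ passes the probe of Step 4 if and only if it is admissible. This is the intervention-node form of the back-door criterion (Pearl, 2009), and we recall the argument. An open back-door path, preceded by the edge from the pure contrast to $M$, is open given $\mathbf B\cup\{M\}$.

Conversely, an open path from the pure contrast must have a collider at $M$. It continues as a back-door path whose non-colliders avoid $\mathbf B$ and whose colliders lie in $\mathrm{An}(\mathbf B\cup\{M\})$. If some collider is outside $\mathrm{An}(\mathbf B)$, take the one nearest to $Y$. A directed path from it to $M$ avoids $\mathbf B$, and we substitute this path for the initial segment. The result is a back-door walk that is open given $\mathbf B$ and does not revisit $M$. It shortens to an open back-door path.

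The output is therefore admissible. The covariate sets used are $\emptyset$ and at most $F_k-1$ listed sets. ∎

### Proof of Lemma 5.1

Put $a=\lfloor N/w\rfloor$. Then $2a\le\varepsilon k$ and $2N\le kw$.

*Step 1: make every column nearly constant on large blocks.* For a partition, let $\Phi$ be the sum of $\min\{|A|,w\}$ over its blocks $A$. Splitting a block never lowers $\Phi$, and $\Phi\le N$. Starting from the empty set, add a column as long as some column raises $\Phi$ by at least $w$. This gives a set $\mathbf S_1$ of at most $a$ columns. Call a block of its partition *large* if it has at least $2w^2$ rows.

Any column $O$ cuts a large block into parts, exactly one of which has at least $w$ rows. Indeed, with no such part or with two, $\Phi$ would rise by at least $w$. Let $X_O$ be the set of rows in the other parts, over all large blocks. Adding $O$ raises $\Phi$ by at least $|X_O|$, so $|X_O|<w$.

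*Step 2: confine the exceptional rows.* We claim that there is a set $H$ of at most $a$ rows such that $p'\ge p(2w)^{-w}$ columns satisfy $X_O\subseteq H$. Call these columns *tame*.

If there is no large block, take $H=\emptyset$. Otherwise $N\ge2w^2$, so $a-w+1>N/w-w\ge N/(2w)$. A uniformly random set of $a$ rows contains $X_O$ with probability
$$\prod_{0\le i<|X_O|}\frac{a-i}{N-i}\ge(2w)^{-w}.$$
The claim follows by averaging.

*Step 3: settle the large blocks.* Add tame columns as long as one of them refines the current partition inside a large block. For a large block $A$, no tame column separates two rows of $A\setminus H$. So $A$ ends in at most $|A\cap H|+1$ pieces, and the process adds a set $\mathbf S_2$ of at most $a$ columns.

*Step 4: count.* If $p'<k$, the bound in the lemma is at most one and there is nothing to prove. Otherwise, extend $\mathbf S_1\cup\mathbf S_2$ by $k-2a$ further tame columns. The number of ways is at least
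$$\binom{p'-2a}{k-2a}\ge\Big(\frac{p'}k\Big)^{(1-\varepsilon)k}\ge\Big(\frac pk\Big)^{(1-\varepsilon)k}(2w)^{-wk}.$$
The resulting partitions differ only inside blocks of $\mathbf S_1$ with fewer than $2w^2$ rows. Each partition is specified by naming, for every row of those blocks, the first row of its piece. So there are at most $(2w^2)^N\le(2w)^{wk}$ partitions. The pigeonhole principle finishes the proof. ∎

### Proof of Lemma 5.2

*Step 1: choose the core.* This step builds a volumetric spanner (Hazan and Karnin, 2016) by a determinant exchange argument, as in Bhaskara et al. (2023).

An *item* is a column together with a vector $f\in\{0,1\}^N$ that is a function of that column's entries. Let the vectors of all items span a space of dimension $d$, so that $1\le d\le N$. We work inside this space. Choose a set $J$ of $2d-1$ items that maximizes $\det\Sigma$, where $\Sigma=\sum_{j\in J}f_jf_j^\top$. The maximum is positive. The core consists of the columns of these items.

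Take an item outside $J$ with vector $f$, and put $h=f^\top\Sigma^{-1}f$. The matrix $\Sigma'=\Sigma+ff^\top$ has determinant $(1+h)\det\Sigma$. Over its $2d$ vectors $v$, the numbers $v^\top\Sigma'^{-1}v$ sum to $d$, so one of them is at most $1/2$. Removing that item leaves determinant at least $\frac12(1+h)\det\Sigma$. By maximality, $h\le1$. With $\lambda_j(f)=f_j^\top\Sigma^{-1}f$, we obtain

$$f=\sum_{j\in J}\lambda_j(f)f_j,\qquad\sum_{j\in J}\lambda_j(f)^2=h\le1.\tag{3}$$

*Step 2: build a fractional cover.* Let $\mathbf Q$ be a set of $\ell$ columns outside the core. For $O\in\mathbf Q$, form $f_O$ by replacing the distinct symbols of column $O$ with independent fair bits. Define
$$x_j=2\,\mathbb E\max_{O\in\mathbf Q}|\lambda_j(f_O)|.$$
By (3) and the Cauchy–Schwarz inequality,
$$\sum_jx_j\le2\,\mathbb E\Big(|J|\sum_{O\in\mathbf Q}\sum_j\lambda_j(f_O)^2\Big)^{1/2}\le\Lambda:=\sqrt{8N\ell}.$$

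Suppose that $O\in\mathbf Q$ separates rows $r$ and $r'$, and let $J_{rr'}=\{j:f_j(r)\ne f_j(r')\}$. With probability $1/2$ we have $f_O(r)\ne f_O(r')$. In that event, (3) gives $\sum_{j\in J_{rr'}}|\lambda_j(f_O)|\ge1$. Hence $\sum_{j\in J_{rr'}}x_j\ge1$.

*Step 3: round.* If $\mathbf Q$ separates no pair, the empty set determines it. Otherwise, draw $s=\lfloor2\Lambda\ln N\rfloor$ items of $J$ independently, with probabilities proportional to $x_j$. Since $\Lambda\ge4$, the probability of missing $J_{rr'}$ for a given separated pair is at most
$$e^{-s/\Lambda}\le e^{1/4}N^{-2}<2N^{-2}.$$
There are fewer than $N^2/2$ pairs, so some draw misses none. The columns of the drawn items separate every pair that $\mathbf Q$ separates, and so determine $\mathbf Q$. Their number is at most $s\le\sqrt{32N\ell}\,\ln N$. ∎

### Proof of Lemma 5.3

The hypothesis implies that the columns induce distinct nontrivial partitions, so $p\le N^N$. It also implies that each of $k$ columns strictly refines the partition induced by its predecessors, so $N\ge k+1\ge3$. We may assume $p\ge5$ by decreasing $c_1$.

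Put $\gamma=2\ln N/(k-1)$. If $\gamma\ge1/4$, then $k\le9\ln N$, so $k^2\ln p\le81N\ln^3N$ and we are done. Assume $\gamma<1/4$.

Fix a column $O$. Suppose that some distribution on the other columns separates, with probability above $\gamma$, each pair that $O$ separates. Then $k-1$ independent draws miss a given pair with probability at most $N^{-2}$. Some draw would determine $O$, contrary to the hypothesis. By the minimax theorem, there is therefore a distribution $\nu_O$ on the pairs separated by $O$ under which every other column separates with probability at most $\gamma$.

By averaging, some binary function $f_O$ of column $O$ differs on the pair with $\nu_O$-probability at least $1/2$. With $e_r$ the standard basis of $\mathbb R^N$, put
$$u_O=\mathbb E_{\{r,r'\}\sim\nu_O}\big[(f_O(r)-f_O(r'))(e_r-e_{r'})\big].$$
Then $\langle u_O,f_O\rangle\ge1/2$, and $|\langle u_O,f_{O'}\rangle|\le\gamma$ for $O'\ne O$. The $p\times p$ matrix of these inner products has rank at most $N$.

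Apply Alon's theorem with $\eta=\max\{\gamma,1/(2\sqrt p)\}$. If $\eta=\gamma$, then $\ln(1/\gamma)\le\ln N$, which gives $N\ln^3N\ge c_0(k-1)^2\ln p/4$. Otherwise it gives $N\ge4c_0p$. ∎

### Proof of Theorem 5.2

**(a)** The inequality follows from Lemma 5.1, (1) and Theorem 5.1. In the stated regime, $2w\ln(2w)=o(\ln(p/k))$ for every fixed $\varepsilon$. Letting $\varepsilon\to0$ gives the asymptotic form.

**(b)** Let $\ell$ be the integer part of the minimum. We may assume $\ell\ge1$. Lemma 5.2 leaves at least $p/2\ge\ell$ columns outside the core, and we take a set $\mathbf Q$ of $\ell$ of them. It is determined by a set $\mathbf S$ of at most $\sqrt{32N\ell}\,\ln N\le k/2$ core columns. The $2^\ell$ sets between $\mathbf S$ and $\mathbf S\cup\mathbf Q$ have size at most $k$ and induce the same partition. By (1) and Theorem 5.1, $T+1\ge\frac23\,2^\ell$.

**(c)** Suppose that the bound fails. By Lemma 5.3, a column $O$ is determined by a set $\mathbf S$ of $k-1$ other columns. By (1), $\mathbf S$ and $\mathbf S\cup\{O\}$ have the same signature. By (2), their two models give the same answer to every permitted test. Their unique admissible sets differ, so the procedure cannot succeed on both with probability $2/3$. ∎

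### Proof of Proposition 6.1

Any $n$ subsets of $\mathbf O$, called *pools*, can be realized as target sets of contrasts, together with a pure contrast. One way uses $n+1$ context variables and $g=2$. Another uses $K=0$, a baseline group, and $n+1$ groups that each differ from it on one pool or on $M$ alone. In both cases $N\le n+3$, and the signature of a set tells which pools it meets.

*Part 1.* We use the standard random construction of a selector. Take $n=\lceil11(k^2/\ell)\ln(ep/k)\rceil$ pools, each containing each covariate independently with probability $1/(2k)$. A member of a set $\mathbf Q$ is *isolated* in $\mathbf Q$ if some pool meets $\mathbf Q$ in that member alone.

Fix $\mathbf Q$ of size $2k$ and $\ell$ of its members. A given pool isolates one of them with probability
$$\frac{\ell}{2k}\Big(1-\frac1{2k}\Big)^{2k-1}\ge\frac{\ell}{2ek}.$$
There are at most $(ep/k)^{2k}$ such choices, and $(ep/k)^{2k}e^{-n\ell/(2ek)}<1$. We can therefore fix the pools so that every set of size $2k$ has fewer than $\ell$ non-isolated members. Smaller sets inherit this property.

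Fix $\mathbf S$ with $|\mathbf S|\le k$. Let $\overline{\mathbf S}$ consist of the covariates that lie only in pools meeting $\mathbf S$. If $\overline{\mathbf S}\setminus\mathbf S$ contained $\ell$ covariates, none of them would be isolated in their union with $\mathbf S$. Hence $|\overline{\mathbf S}|<2k$.

Every set with the signature of $\mathbf S$ lies in $\overline{\mathbf S}$. It also contains each isolated member of $\overline{\mathbf S}$, because it must meet the isolating pool. At most $\ell-1$ members remain undecided, so $F_k\le2^{\ell-1}$.

*Part 2.* Take the $p$ singletons as pools.

*Part 3.* Let $q$ be the least positive integer with $q^k\ln q>(k+1)\ln p$. For fixed $k$, we have $q^k=O(\log p/\log\log p)$. Take $2q^k$ groups with a common label for $M$ and independent uniform labels from $\{1,\dots,q\}$ for the covariates. Add one group that differs from group $0$ only at $M$.

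Any $k$ columns split the first $2q^k$ rows into at most $q^k$ blocks. They therefore determine a given other column with probability at most $q^{-q^k}$. Since $p^{k+1}q^{-q^k}<1$, there are labels for which no column is determined by $k$ others. Distinct sets of at most $k$ columns then induce distinct partitions of these rows, and so have distinct signatures. ∎
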